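\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{coro}{Corollary}
\begin{document}

\title{A Short Performance Analysis of Lattice-based Robust Distributed Source Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Elzouki, Dumitrescu and Chen on the distortions and the sum-rate of their lattice-based robust distributed code for two sources. As in the original, the dimension is fixed, the resolution and the index of the side lattice grow, and each source has a continuous density, a finite differential entropy and a finite mean. The code and the conclusions are unchanged. The main simplification is a pointwise estimate: up to a lower order term, the length of the side error is a multiple of the distance from the input to a single lattice. This removes all lattice sums from the analysis. The source distribution then enters through one elementary lemma, which is proved in full.
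\end{abstract}

\section{Introduction}

In distributed source coding, correlated sources are compressed by encoders that cannot communicate, and are reconstructed jointly. The subject goes back to Slepian and Wolf \cite{SW}, who settled the lossless problem, and to Wyner and Ziv \cite{WZ}, who treated lossy compression with side information at the decoder.

When a link can fail, each message should also be useful on its own. This requirement leads to robust distributed source coding (RDSC), studied for noisy observations of a remote source by Ishwar {\it et al.} \cite{Ishwar} and by Chen and Berger \cite{CB}. For identical sources, RDSC reduces to multiple description coding (MDC).

Elzouki, Dumitrescu and Chen \cite{EDC} (see also \cite{thesis}) built an RDSC scheme for two sources from nested lattices, drawing on the multiple description quantizers of Vaishampayan {\it et al.} \cite{VSS} and of Huang and Wu \cite{HW}. A scheme for three sources followed in \cite{DEC}. The main theorem of \cite{EDC} describes the distortions and the sum-rate at high resolution. Its proof, the only one known to us, fills four appendices and uses eight lemmas. The longest part concerns the cell of a side quantizer, which is a union of many scattered pieces. The second moment of this cell is expanded into lattice sums, and these are estimated one at a time.

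We prove the same theorem, for the same code, from two lemmas and one proposition. Three things make this possible.
\begin{itemize}
\item[1)] The side error is a discontinuous function of the input, but its {\it length} is close to a multiple of the distance to a lattice (Lemma \ref{lem:side}). The side distortion is thus read off from that of an ordinary lattice quantizer, for both encoders at once, without examining the side cell.
\item[2)] The central decoder is analyzed in the norm whose unit ball is a Voronoi region. One inequality in this norm replaces the discussion of adjacent regions.
\item[3)] Every limit involving the source follows from one statement about shift-invariant quantizers (Lemma \ref{lem:hr}). It replaces three separate approximations of the density in \cite{EDC}, as well as the two high resolution results quoted there.
\end{itemize}

Several ingredients are not new. That one term dominates the side distortion is familiar, in averaged form, from \cite{VSS,HW,EDC}. The algebraic identities behind the decoder and the use of Fano's inequality come from \cite{EDC}. Lemma \ref{lem:hr} is classical in substance. Its first part uses the cell averaging argument of Linder and Zeger \cite{LZ}, as does \cite{EDC}. Its second part is a case of the results of R\'enyi \cite{Renyi} and Csisz\'ar \cite{Csiszar}, which we derive by a semicontinuity argument like those of Linder and Zamir \cite{LZam} and Koch \cite{Koch}. None of these results is assumed here. Apart from the lossless coding theorems that are part of the definition of the code, the proof of the theorem needs only textbook inequalities and the lemmas of Scheff\'e and Fatou.

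Section \ref{sec:pb} sets up the problem and Section \ref{sec:def} fixes the lattice notation. Section \ref{sec:main} states the theorem and its consequence for MDC. Section \ref{sec:op} describes the code and proves the pointwise estimate, and Section \ref{sec:concl} contains closing comments. The remaining proofs are in the appendices.

\section{Problem Formulation}
\label{sec:pb}

A pair of real sources $(X_1,X_2)$ generates an i.i.d. sequence, which is cut into vectors $(X_1^n,X_2^n)$ of length $n$. For $i=1,2$, encoder $i$ observes source $i$ alone, and side decoder $i$ estimates that source from the message of encoder $i$. The central decoder estimates both sources from both messages. We write $d_{s,i}$ and $d_{c,i}$ for the mean squared errors per sample of source $i$ at the side and central decoders, and $R$ for the sum-rate in bits per sample. Logarithms are to base $2$.

Throughout, each $X_i$ has a continuous probability density function (pdf), a finite differential entropy $h(X_i)$, and $\mathbb{E}|X_i|<\infty$. These conditions are implied by those of \cite{EDC}, where the means are zero. Note that $X_i^n$ inherits them, with $h(X_i^n)=nh(X_i)$. The dependence between $X_1$ and $X_2$ is arbitrary.

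\section{Lattice Definitions and Notations}
\label{sec:def}

Let $\Lambda\subset\mathbb{R}^n$ be a lattice of full rank, and let $\|\cdot\|$ be the Euclidean norm. A measurable map $Q:\mathbb{R}^n\to\Lambda$ is a {\it shift-invariant quantizer} if $Q(x+\lambda)=Q(x)+\lambda$ for all $x\in\mathbb{R}^n$ and $\lambda\in\Lambda$. Its cells are the translates of $Q^{-1}(0)$ by $\Lambda$. They tile $\mathbb{R}^n$, so their volume is the covolume $\nu_\Lambda$ of the lattice. For a random vector $X$ we put $D(Q,X)\triangleq\frac1n\mathbb{E}\|X-Q(X)\|^2$.

Let $Q_\Lambda$ be the nearest-neighbor quantizer, with ties resolved so that it is shift-invariant. Put $V_\Lambda\triangleq Q_\Lambda^{-1}(0)$ and $x\bmod\Lambda\triangleq x-Q_\Lambda(x)$. Thus $\|x\bmod\Lambda\|$ is the distance from $x$ to $\Lambda$. The {\it covering radius} is $\bar r_\Lambda\triangleq\sup_{x\in V_\Lambda}\|x\|$. The {\it inscribed radius} $r_\Lambda$ is the largest $r$ such that $\|x\|<r$ implies $x\in V_\Lambda$. The {\it normalized second moment} is
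\begin{equation*}
G_\Lambda\triangleq\frac{1}{n\nu_\Lambda^{1+2/n}}\int_{V_\Lambda}\|x\|^2dx .
\end{equation*}

The closure of $V_\Lambda$ is a symmetric convex body, hence the unit ball of a norm, which we denote by $|\cdot|_\Lambda$. By the definitions,
\begin{equation}
\label{N1}
|x\bmod\Lambda|_\Lambda\le1,\qquad |x|_\Lambda\le\|x\|/r_\Lambda .
\end{equation}
An interior point of a Voronoi region has only one nearest lattice point, so
\begin{equation}
\label{N2}
\lambda\in\Lambda,\ \ |x-\lambda|_\Lambda<1\ \Longrightarrow\ Q_\Lambda(x)=\lambda .
\end{equation}

\section{Main Results}
\label{sec:main}

The lattice robust distributed source code (LRDSC) of \cite{EDC} is built from a central lattice $\Lambda_c\subset\mathbb{R}^n$, an intermediate sublattice $\Lambda_{in}$, an even positive integer $\mu$, and a number $r_0>0$. It uses the chain
\begin{equation*}
\Lambda_c\ \supset\ \Lambda_{in}\ \supset\ \Lambda_{s/2}\triangleq\tfrac{\mu}{2}\Lambda_{in}\ \supset\ \Lambda_s\triangleq\mu\Lambda_{in},
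\end{equation*}
whose last member is the side lattice. In subscripts we abbreviate these lattices to $c$, $in$, $s/2$ and $s$. It is required that
\begin{equation}
\label{r0}
r_0+2\bar r_c\le r_{in}.
\end{equation}
The encoders and decoders are given in Section \ref{sec:op}. Let $K\triangleq\nu_{in}/\nu_c$, $M\triangleq\nu_s/\nu_{in}=\mu^n$ and
\begin{equation*}
\mathcal{P}(r_0)\triangleq\mathbb{P}\big[\|X_2^n-X_1^n\|\ge r_0\big].
\end{equation*}

A {\it family} of LRDSCs is obtained by fixing lattices $\Lambda_{in,0}\subset\Lambda_{c,0}$ and taking $\Lambda_c=\theta\Lambda_{c,0}$ and $\Lambda_{in}=\theta\Lambda_{in,0}$ for $\theta>0$. Then $K$ is constant, while $r_0$ may vary subject to (\ref{r0}). The asymptotic regime is
\begin{equation}
\label{lim}
\mu\to\infty,\qquad\mu^2\theta\to0,
\end{equation}
or equivalently $M\to\infty$ and $M\nu_s\to0$. The following is \cite[Theorem 2]{EDC}.

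\begin{theorem}
\label{th:main}
Fix $n$, a family of LRDSCs, and sources as in Section \ref{sec:pb}. Put $U_i\triangleq Q_c(X_i^n)\bmod\Lambda_{in}$. There is a constant $\kappa_0>0$, depending only on $\Lambda_{in,0}$, such that under (\ref{lim}), for $i=1,2$,
\begin{align}
d_{s,i}&=\tfrac14G_{s/2}(M\nu_s)^{2/n}(1+o(1)),\label{ds}\\
d_{c,i}&\ge G_c\nu_c^{2/n}(1+o(1)),\label{dcl}\\
d_{c,i}&\le G_c\nu_c^{2/n}(1+o(1))+\tfrac1n\kappa_0^2\mathcal{P}(r_0)(M\nu_s)^{2/n},\label{dcu}\\
R&=h(X_1)+h(X_2)-\tfrac2n\log\frac{\nu_s}{K^{1/2}}\nonumber\\
&\qquad+\tfrac1nH(U_2|U_1)+o(1).\label{rate}
\end{align}
Moreover $H(U_2|U_1)\le\log K$, and whenever $r_0\le r_c$,
\begin{align}
H(U_2|U_1)&\le1+\Big(1-\big(1-\tfrac{r_0}{r_c}\big)^n+\mathcal{P}(r_0)\Big)\log K\nonumber\\
&\qquad+o(1).\label{cond}
\end{align}
All the $o(1)$ terms tend to zero uniformly over $r_0$ and over the joint distributions with the given marginals.
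\end{theorem}

For completeness we also derive the application to MDC. Let $X_1=X_2=X$ have finite variance and finite differential entropy. The least sum-rate of a multiple description code with side distortions at most $d_s$ and central distortion at most $d_c$ satisfies \cite{Zamir99,CTBH}
\begin{equation}
\label{RMD}
R_{MD}(d_s,d_c)=2h(X)-\tfrac12\log\big(4(2\pi e)^2d_sd_c\big)+o(1)
\end{equation}
as $d_s\to0$ and $d_c/d_s\to0$. Let $R_L(d_s,d_c)$ be the infimum of $R$ over the LRDSCs, of any dimension, that meet these constraints.

\begin{coro}
\label{cor}
If $X_1=X_2$ has a continuous pdf, finite variance and finite differential entropy, then $R_L(d_s,d_c)-R_{MD}(d_s,d_c)\to0$ as $d_s\to0$ and $d_c/d_s\to0$.
\end{coro}

This is \cite[Theorem 3]{EDC}, except that we treat $d_s$ and $d_c$ as upper bounds rather than as values to be attained exactly.

\section{Detailed Operation of the LRDSC Scheme}
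\label{sec:op}

The code described here is that of \cite[Section VI]{EDC}. Only the notation differs.

\subsection{Preliminaries}

Put $\eta\triangleq\bar r_{in}/r_{s/2}=2\bar r_{in}/(\mu r_{in})$. Since $\eta\to0$ under (\ref{lim}), we assume from now on that $\eta<1/5$. In particular $\mu>10$.

The input $x_i\in\mathbb{R}^n$ of encoder $i$ is quantized along the chain of lattices, and the remainders are recorded. Starting from $\lambda_{c,i}\triangleq Q_c(x_i)$, define
\begin{align*}
\lambda_i&\triangleq Q_{in}(\lambda_{c,i}),& u_i&\triangleq\lambda_{c,i}-\lambda_i,\\
p_i&\triangleq Q_{s/2}(\lambda_i),& e_i&\triangleq\lambda_i-p_i,\\
q_i&\triangleq Q_s(p_i),& \tau_i&\triangleq p_i-q_i.
\end{align*}
Thus $\lambda_{c,i}=q_i+\tau_i+e_i+u_i$. There are $K$ possible values of $u_i$ and $2^n$ of $\tau_i$. Since $\bar r_c\le\bar r_{in}$,
\begin{equation}
\label{xl}
\|x_i-\lambda_i\|\le2\bar r_{in}=2\bar r_s/\mu .
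\end{equation}
The {\it side labels}, written $\beta_i(\lambda_i)$ in \cite{EDC}, are
\begin{equation}
\label{labels}
s_1\triangleq q_1+\mu e_1,\qquad s_2\triangleq q_2+2\tau_2-\mu e_2 .
\end{equation}
They lie in $\Lambda_s$, because $e_i\in\Lambda_{in}$ and $\tau_i\in\Lambda_{s/2}$. Translating $x_i$ by a point of $\Lambda_s$ translates $q_i$ by that point and leaves the remainders unchanged. Hence $x_i\mapsto s_i$ is a shift-invariant quantizer onto $\Lambda_s$. The next lemma is all that we need to know about its error.

\begin{lemma}
\label{lem:side}
For $i=1,2$ and every $x_i\in\mathbb{R}^n$,
\begin{equation}
\label{key}
\Big|\,\|x_i-s_i\|-\mu\|x_i\bmod\Lambda_{s/2}\|\,\Big|\le4\bar r_s .
\end{equation}
In particular,
\begin{equation}
\label{radius}
\|x_i-s_i\|\le(4+\mu/2)\bar r_s .
\end{equation}
\end{lemma}

\begin{IEEEproof}
By (\ref{labels}), $s_i=p_i\pm(\mu e_i-\tau_i)$, with the upper sign for $i=1$. Hence $s_i-x_i$ differs from $\pm\mu e_i$ by $(\lambda_i-x_i)-e_i\mp\tau_i$, whose length is at most $(2/\mu+1/2+1)\bar r_s\le2\bar r_s$. Next, $\|e_i\|$ is the distance from $\lambda_i$ to $\Lambda_{s/2}$. The distance to a set is $1$-Lipschitz, so by (\ref{xl}) the numbers $\mu\|e_i\|$ and $\mu\|x_i\bmod\Lambda_{s/2}\|$ differ by at most $2\bar r_s$.
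\end{IEEEproof}

\subsection{LRDSC Operation}

\noindent{\bf Encoder.}
Encoder $i$ sets the flag $b_i=0$ if $e_i\in(1-3\eta)V_{s/2}$, and $b_i=1$ otherwise. It sends $s_i$, $b_i$ and $u_i$. When $b_i=1$ it also sends $\tau_i$, using $n$ bits. Over blocks of $m$ input vectors, $s_i$ and $b_i$ are entropy coded, while $u_1$ and $u_2$ are Slepian-Wolf coded \cite{SW}. Performance is measured in the limit $m\to\infty$. In this limit each entropy coder operates at the entropy of its input, and the Slepian-Wolf coders operate at the joint entropy with vanishing error probability. Writing $S_i$ and $B_i$ for the random label and flag, we thus have
\begin{align}
nR&=\sum_{i=1}^2\big(H(S_i)+H(B_i)+n\mathbb{P}[B_i=1]\big)\nonumber\\
&\qquad+H(U_1)+H(U_2|U_1).\label{R0}
\end{align}

\noindent{\bf Decoder.}
Side decoder $i$ outputs $s_i$. The central decoder tests whether\footnote{The arXiv version of \cite{EDC} prints the factor as $8+c$. The derivation in its Appendix A shows that $c$ stands for $\mu$.}
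\begin{equation}
\label{test}
\|s_1-s_2\|\le(8+\mu)\bar r_s+3\bar r_{in}.
\end{equation}
If not, it outputs $\hat x_i=s_i$, $i=1,2$. Otherwise it forms
\begin{equation}
\label{a}
a\triangleq\tfrac12\big(s_1+s_2+\mu Q_{in}(u_1-u_2)\big)
\end{equation}
and estimates $q_i$ and $\tau_i$ as follows.
\begin{itemize}
\item[1)] If some flag is $0$, or if both are $1$ and $\tau_1=\tau_2$, it takes $\tilde q_i=Q_s(a)$ and $\tilde\tau_i=a\bmod\Lambda_s$ for $i=1,2$.
\item[2)] Otherwise it takes $\tilde\tau_i=\tau_i$, puts $t=(\tau_2-\tau_1)/2$, and computes
\begin{align*}
v&=a-\tau_2-\mu t,& w&=v-Q_s(v+t),\\
\tilde q_1&=Q_s(v+t)-\mu w,& \tilde q_2&=\tilde q_1+2w.
\end{align*}
\end{itemize}
It then solves (\ref{labels}) for the missing remainders,
\begin{equation*}
\tilde e_1=(s_1-\tilde q_1)/\mu,\qquad\tilde e_2=(\tilde q_2+2\tilde\tau_2-s_2)/\mu,
\end{equation*}
and outputs $\hat x_i=\tilde q_i+\tilde\tau_i+\tilde e_i+u_i$.

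Case 1) merges the first two cases of \cite{EDC}, where $a$ is called $\tilde\lambda_{s/2}$. Case 2) is the third case there, in which $v,w,\tilde q_1,\tilde q_2$ are called $\tilde v,\tilde w,\tilde\lambda_s,\tilde\lambda_s'$.

\begin{proposition}
\label{prop}
Let $\eta<1/5$ and $i\in\{1,2\}$.
\begin{itemize}
\item[(a)] If $\|x_2-x_1\|<r_0$ and $u_1,u_2$ are decoded correctly, then $\hat x_i=Q_c(x_i)$.
\item[(b)] For all inputs, and whichever elements of $\Lambda_c\cap V_{in}$ are decoded as $u_1,u_2$, we have $\hat x_i\in\Lambda_c$ and $\|x_i-\hat x_i\|\le C\mu\bar r_s$, where $C$ is an absolute constant.
\end{itemize}
\end{proposition}

\section{Conclusion}
\label{sec:concl}

We have reproved the high resolution performance theorem of \cite{EDC} without computing the second moment of a side cell. What is specific to the code is deterministic: the pointwise estimate (\ref{key}) and the two properties of the central decoder. The probabilistic input is a general fact about shift-invariant quantizers, applied to one source at a time. This separation also explains why the error terms are insensitive to the dependence between the sources.

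\appendices

\section{Proof of Proposition \ref{prop}}

\begin{IEEEproof}[Proof of (a)]
The test (\ref{test}) is passed, by (\ref{radius}) and $r_0\le\bar r_{in}$. It suffices to show that $\tilde q_i=q_i$ and $\tilde\tau_i=\tau_i$ for both $i$, since then $\tilde e_i=e_i$.

By (\ref{r0}), the vector $(u_1-u_2)-(\lambda_2-\lambda_1)=\lambda_{c,1}-\lambda_{c,2}$ is shorter than $r_{in}$. Using (\ref{N1}), (\ref{N2}) and $\|u_i\|\le\bar r_{in}$, we get
\begin{equation*}
Q_{in}(u_1-u_2)=\lambda_2-\lambda_1,\qquad|\lambda_2-\lambda_1|_{s/2}<3\eta .
\end{equation*}
Put $z\triangleq(p_2-p_1)/2$, so that $\lambda_2-\lambda_1=2z+e_2-e_1$. The remainders $e_i$ then cancel in (\ref{a}), leaving
\begin{equation}
\label{a2}
a=\tfrac12(q_1+q_2)+\tau_2+\mu z .
\end{equation}
Also, since $|e_i|_{s/2}\le1$,
\begin{equation}
\label{z}
|z|_s=\tfrac14|2z|_{s/2}<\tfrac14(3\eta+2)<1 .
\end{equation}

In case 1) we claim that $p_1=p_2$. If $b_j=0$, then $|\lambda_{3-j}-p_j|_{s/2}<3\eta+(1-3\eta)=1$, and the claim follows from (\ref{N2}). If $\tau_1=\tau_2$, then $2z\in\Lambda_s$, and (\ref{z}) and (\ref{N2}) give both $Q_s(z)=0$ and $Q_s(z)=2z$, so $z=0$. Now (\ref{a2}) reads $a=p_1=p_2$, and the estimates are correct.

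In case 2) put $y\triangleq(q_2-q_1)/2=z-t$. By (\ref{a2}), $v=q_1+\mu y+y$, that is, $v+t=(q_1+\mu y)+z$. As $\mu$ is even, $q_1+\mu y\in\Lambda_s$. Hence (\ref{z}) and (\ref{N2}) give $Q_s(v+t)=q_1+\mu y$. Therefore $w=y$, $\tilde q_1=q_1$ and $\tilde q_2=q_2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (b)]
If the test fails, then $\hat x_i=s_i\in\Lambda_c$ and (\ref{radius}) applies. Suppose that it is passed.

By (\ref{a}), $a\in\Lambda_{s/2}$. In case 2) also $\mu t\in\Lambda_{s/2}$, because $\mu$ is even, and so $v,w\in\Lambda_{s/2}$. In both cases it follows that $\tilde q_i\in\Lambda_s$ and $\tilde\tau_i\in\Lambda_{s/2}$. Hence $\tilde e_i\in\Lambda_{in}$ and $\hat x_i\in\Lambda_c$.

In this paragraph the constants implied by $O(\cdot)$ are absolute. The vectors $u_i$, $Q_{in}(u_1-u_2)$, $\tilde\tau_i$, $t$ and $w=((v+t)\bmod\Lambda_s)-t$ have length at most $2\bar r_s$. The map $Q_s$ moves a point by at most $\bar r_s$, and $\|s_1-s_2\|=O(\mu\bar r_s)$ by (\ref{test}). The defining formulas now show, in turn, that $a$, $v$, $\tilde q_1$ and $\tilde q_2$ lie within $O(\mu\bar r_s)$ of both labels. Thus $\|\tilde e_i\|=O(\bar r_s)$ and $\|\hat x_i-s_i\|=O(\mu\bar r_s)$. Adding (\ref{radius}) finishes the proof.
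\end{IEEEproof}

\section{Proof of Results in Section \ref{sec:main}}

We use the following lemma, which is proved in Appendix \ref{app:lem}.

\begin{lemma}
\label{lem:hr}
Let the random vector $X\in\mathbb{R}^n$ have a continuous pdf, finite $h(X)$ and $\mathbb{E}\|X\|<\infty$. Along any sequence of lattices $\Lambda$ and shift-invariant quantizers $Q:\mathbb{R}^n\to\Lambda$ with $\delta\triangleq\sup_x\|x-Q(x)\|\to0$,
\begin{itemize}
\item[(a)] the total variation distance between the law of $X-Q(X)$ and the uniform law on $Q^{-1}(0)$ tends to $0$;
\item[(b)] $H(Q(X))+\log\nu_\Lambda\to h(X)$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{th:main}]
Let $\Lambda$ be $\Lambda_c$ or $\Lambda_{s/2}$. Under (\ref{lim}) it is a shrinking copy of a fixed lattice, so $\|x\bmod\Lambda\|^2/\nu_\Lambda^{2/n}$ is bounded by a constant. Lemma \ref{lem:hr}(a), applied to $Q_\Lambda$, therefore gives
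\begin{align}
&D(Q_\Lambda,X_i^n)=G_\Lambda\nu_\Lambda^{2/n}(1+o(1)),\label{D}\\
&\mathbb{P}\big[|X_i^n\bmod\Lambda|_\Lambda\ge\alpha\big]=1-\alpha^n+o(1),\label{shell}
\end{align}
the latter uniformly in $\alpha\in[0,1]$. The number $\kappa\triangleq\bar r_{in}/\nu_{in}^{1/n}$ depends only on $\Lambda_{in,0}$, and
\begin{equation}
\label{scale}
(M\nu_s)^{1/n}=2\mu\nu_{s/2}^{1/n}=\mu\bar r_s/\kappa .
\end{equation}

\noindent{\bf Side distortion.}
By (\ref{key}) and the triangle inequality in $L^2$,
\begin{equation*}
\Big|\sqrt{d_{s,i}}-\mu\sqrt{D(Q_{s/2},X_i^n)}\Big|\le4\bar r_s/\sqrt n .
\end{equation*}
Divide by $(M\nu_s)^{1/n}$. By (\ref{scale}) the right side becomes $4\kappa/(\mu\sqrt n)\to0$, and by (\ref{D}) the second term on the left tends to $\frac12\sqrt{G_{s/2}}$. This proves (\ref{ds}).

\noindent{\bf Central distortion.}
The point $Q_c(x_i)$ is nearest to $x_i$ in $\Lambda_c$, and the Slepian-Wolf error probability vanishes as $m\to\infty$. So Proposition \ref{prop} gives
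\begin{equation*}
0\le d_{c,i}-D(Q_c,X_i^n)\le\tfrac1n(C\mu\bar r_s)^2\,\mathcal{P}(r_0).
\end{equation*}
By (\ref{D}) and (\ref{scale}), these are (\ref{dcl}) and (\ref{dcu}) with $\kappa_0=C\kappa$.

\noindent{\bf Rate.}
We evaluate the terms of (\ref{R0}). The right side of (\ref{radius}) is $O(\mu^2\theta)$, so Lemma \ref{lem:hr}(b) applies to $x_i\mapsto s_i$ and yields
\begin{equation*}
H(S_i)=nh(X_i)-\log\nu_s+o(1).
\end{equation*}
Since $Q_c(X_1^n)=Q_{in}(Q_c(X_1^n))+U_1$, the same statement for $Q_c$ and $Q_{in}\circ Q_c$ yields
\begin{align*}
\log K\ge H(U_1)&\ge H(Q_c(X_1^n))-H(Q_{in}(Q_c(X_1^n)))\\
&=\log K+o(1).
\end{align*}
Finally, suppose that $|x_i\bmod\Lambda_{s/2}|_{s/2}<1-5\eta$. Then $|\lambda_i-Q_{s/2}(x_i)|_{s/2}<1-3\eta$ by (\ref{xl}) and (\ref{N1}). By (\ref{N2}) it follows that $p_i=Q_{s/2}(x_i)$ and $b_i=0$. Hence (\ref{shell}) gives
\begin{equation*}
\mathbb{P}[B_i=1]\le1-(1-5\eta)^n+o(1)\to0,
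\end{equation*}
and so $H(B_i)\to0$. Substitution in (\ref{R0}) proves (\ref{rate}).

\noindent{\bf Conditional entropy.}
As $U_2$ has $K$ possible values, $H(U_2|U_1)\le\log K$. Let $r_0\le r_c$. If $\|x_2-x_1\|<r_0$ and $|x_1\bmod\Lambda_c|_c<1-r_0/r_c$, then $|x_2-Q_c(x_1)|_c<1$, and so $u_1=u_2$ by (\ref{N2}). Hence (\ref{shell}) gives
\begin{equation*}
\mathbb{P}[U_1\ne U_2]\le\mathcal{P}(r_0)+1-(1-r_0/r_c)^n+o(1).
\end{equation*}
Fano's inequality, $H(U_2|U_1)\le1+\mathbb{P}[U_1\ne U_2]\log K$, now proves (\ref{cond}).

\noindent{\bf Uniformity.}
Every $o(1)$ above is bounded in terms of $\mu$ and of the errors in Lemma \ref{lem:hr}. That lemma was applied only to $X_1^n$ or $X_2^n$ alone, with quantizers that do not involve $r_0$. This proves the last assertion.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor}]
For identical sources an LRDSC is a multiple description code, so $R_L\ge R_{MD}$. Also $\mathcal{P}(r_0)=H(U_2|U_1)=0$.

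Fix $\epsilon\in(0,1)$, a dimension $n$, and a lattice $\Lambda_{c,0}$ with normalized second moment $G$. Take $\Lambda_{in,0}=k\Lambda_{c,0}$ with an integer $k>2\bar r_c/r_c$, so that (\ref{r0}) holds for some $r_0>0$. Choose $\theta$ with $G\nu_c^{2/n}=(1-\epsilon)d_c$, and let $\mu$ be the largest even integer with $\mu^4k^2\le4d_s/d_c$. Then (\ref{lim}) holds and
\begin{equation*}
\tfrac14G(M\nu_s)^{2/n}=\tfrac14\mu^4k^2G\nu_c^{2/n}=(1-\epsilon)d_s(1+o(1)).
\end{equation*}
By (\ref{ds}) and (\ref{dcu}), the distortion constraints are eventually met. Since $\nu_s^2/K=M\nu_s\nu_c$, relations (\ref{rate}) and (\ref{RMD}) give
\begin{equation*}
R-R_{MD}(d_s,d_c)\to\log\frac{2\pi eG}{1-\epsilon}.
\end{equation*}
There are lattices of growing dimension with $G\to1/(2\pi e)$ \cite{ZF}, so this limit can be made arbitrarily small.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:hr}}
\label{app:lem}

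\begin{IEEEproof}
Let $f$ be the pdf of $X$. Take $W$ uniform on $Q^{-1}(0)$ and independent of $X$, and put $Y\triangleq Q(X)+W$. On each cell of $Q$, the pdf $g$ of $Y$ equals the average of $f$ over that cell. The cells have diameter at most $2\delta$ and $f$ is continuous, so $g\to f$ pointwise. By Scheff\'e's lemma, the law of $Y$ tends to that of $X$ in total variation. Applying the map $x\mapsto x-Q(x)$ cannot increase this distance, and $Y-Q(Y)=W$. This proves (a).

The cells have volume $\nu_\Lambda$, so $h(Y)=H(Q(X))+\log\nu_\Lambda$. Jensen's inequality on each cell gives $h(Y)\ge h(X)$. For the opposite bound, the inequality $\xi\log\xi\ge-1$ with $\xi=2^{\|x\|}g(x)$ shows that
\begin{equation*}
g(x)\log g(x)+\|x\|g(x)\ge-2^{-\|x\|}.
\end{equation*}
The right side is integrable, so Fatou's lemma yields
\begin{equation*}
\liminf\big(\mathbb{E}\|Y\|-h(Y)\big)\ge\mathbb{E}\|X\|-h(X).
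\end{equation*}
Since $\|Y-X\|\le2\delta$, we have $\mathbb{E}\|Y\|\to\mathbb{E}\|X\|<\infty$. Hence $\limsup h(Y)\le h(X)$, which proves (b).
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{SW} D. Slepian and J. K. Wolf, ``Noiseless coding of correlated information sources,'' {\it IEEE Trans. Inf. Theory}, vol. 19, no. 4, pp. 471--480, 1973.

\bibitem{WZ} A. D. Wyner and J. Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' {\it IEEE Trans. Inf. Theory}, vol. 22, no. 1, pp. 1--10, 1976.

\bibitem{Ishwar} P. Ishwar, R. Puri, K. Ramchandran, and S. S. Pradhan, ``On rate-constrained distributed estimation in unreliable sensor networks,'' {\it IEEE J. Sel. Areas Commun.}, vol. 23, no. 4, pp. 765--775, 2005.

\bibitem{CB} J. Chen and T. Berger, ``Robust distributed source coding,'' {\it IEEE Trans. Inf. Theory}, vol. 54, no. 8, pp. 3385--3398, 2008.

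\bibitem{EDC} D. Elzouki, S. Dumitrescu, and J. Chen, ``Lattice-based robust distributed source coding,'' {\it IEEE Trans. Inf. Theory}, vol. 65, no. 3, pp. 1764--1781, 2019. Numbering refers to arXiv:1810.01567.

\bibitem{thesis} D. Elzouki, ``Lattice-based robust distributed coding scheme for correlated sources,'' Ph.D. dissertation, McMaster University, 2018.

\bibitem{VSS} V. A. Vaishampayan, N. J. A. Sloane, and S. D. Servetto, ``Multiple description vector quantization with lattice codebooks: Design and analysis,'' {\it IEEE Trans. Inf. Theory}, vol. 47, no. 5, pp. 1718--1734, 2001.

\bibitem{HW} X. Huang and X. Wu, ``Optimal design of multiple description lattice vector quantizers,'' arXiv:cs/0609123, 2006.

\bibitem{DEC} S. Dumitrescu, D. Elzouki, and J. Chen, ``Lattice-based robust distributed source coding for three correlated sources,'' {\it IEEE Trans. Commun.}, vol. 68, no. 7, pp. 4089--4103, 2020.

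\bibitem{LZ} T. Linder and K. Zeger, ``Asymptotic entropy-constrained performance of tessellating and universal randomized lattice quantization,'' {\it IEEE Trans. Inf. Theory}, vol. 40, no. 2, pp. 575--579, 1994.

\bibitem{Renyi} A. R\'enyi, ``On the dimension and entropy of probability distributions,'' {\it Acta Math. Acad. Sci. Hungar.}, vol. 10, pp. 193--215, 1959.

\bibitem{Csiszar} I. Csisz\'ar, ``Generalized entropy and quantization problems,'' in {\it Trans. 6th Prague Conf. Information Theory, Statistical Decision Functions, Random Processes}, 1973.

\bibitem{LZam} T. Linder and R. Zamir, ``On the asymptotic tightness of the Shannon lower bound,'' {\it IEEE Trans. Inf. Theory}, vol. 40, no. 6, pp. 2026--2031, 1994.

\bibitem{Koch} T. Koch, ``The Shannon lower bound is asymptotically tight,'' arXiv:1504.08245, 2015.

\bibitem{Zamir99} R. Zamir, ``Gaussian codes and Shannon bounds for multiple descriptions,'' {\it IEEE Trans. Inf. Theory}, vol. 45, no. 7, pp. 2629--2636, 1999.

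\bibitem{CTBH} J. Chen, C. Tian, T. Berger, and S. S. Hemami, ``Multiple description quantization via Gram-Schmidt orthogonalization,'' {\it IEEE Trans. Inf. Theory}, vol. 52, no. 12, pp. 5197--5217, 2006.

\bibitem{ZF} R. Zamir and M. Feder, ``On lattice quantization noise,'' {\it IEEE Trans. Inf. Theory}, vol. 42, no. 4, pp. 1152--1159, 1996.

\end{thebibliography}

\end{document}
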